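# Spectral distribution of sparse random graphs: Gaussian fluctuations and application in goodness-of-fit testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random graph model can be fitted to a network by minimizing the $\ell_1$ distance between distribution functions of adjacency eigenvalues. The procedure is consistent, but it does not tell whether the fitted model is plausible. We prove a functional central limit theorem for the unsmoothed eigenvalue distribution function in three families with bounded average degree: stochastic block models, Watts–Strogatz graphs and affine preferential attachment graphs. Under identifiability conditions, it gives a $\sqrt n$ rate for the spectral estimator and an asymptotically exact goodness-of-fit test. The main step is a local law that needs neither a large degree nor weak disorder. At typical energies, the resolvent of the graph converges to that of its local limit on every scale $\eta\gg1/n$.

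*Keywords:* random graphs, spectral distribution, central limit theorem, local law, goodness of fit.

## 1. Introduction

The eigenvalues of a network can be computed without knowing how the network was generated. They are therefore a convenient basis for comparing unrelated random graph models. Takahashi et al. [1] used this idea to estimate parameters and select models. De Siqueira Santos, Fujita and Matias [2] proved that the estimator is consistent when it minimizes the $\ell_1$ distance between cumulative distribution functions (CDFs) of eigenvalues. They observed that the best model in a list may still be a poor one, and asked for a goodness-of-fit test.

Calibrating such a test requires the fluctuations of the CDF itself. For graphs with bounded average degree, central limit theorems are known for sums $\sum_if(\lambda_i)$ with a fixed, sufficiently regular $f$. See [3, 4] for Erdős–Rényi graphs and the recent papers [5, 6] for spatial networks. There is also one for the rank of an Erdős–Rényi graph [7]. These results do not control the $\ell_1$ distance, which is a supremum over all 1-Lipschitz functions.

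Smoothing the CDF at scale $\eta$ may change it by about $\eta$ in $\ell_1$. We must therefore understand the spectrum on scales below $n^{-1/2}$. Results on such scales are called local laws. They are available when the degree grows with $n$ [8] and for regular graphs [9, 10], and recent work treats regular graphs with weak diagonal disorder [11]. These settings are all close to an exactly solvable one. In the models fitted to real networks, the limiting resolvent is random, has no formula, and is not close to any explicit solution.

We consider the three families of Section 3, at all the parameter values specified there. We prove that:

1. for typical $x$, the resolvent at $x+i\eta_n$ converges to the boundary value of the resolvent of the local limit, whenever $1/n\ll\eta_n\ll1$ (Theorem 2);
2. the centered CDF, multiplied by $\sqrt n$, converges to a Gaussian process in $L^1$, with a weight in the case of preferential attachment (Theorem 3); and
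3. in identifiable families, the $\ell_1$ estimator converges at rate $\sqrt n$, and the minimum distance provides a goodness-of-fit test (Theorem 4).

The new ingredient is a uniqueness theorem for the resolvent equations of a tree at a *real* energy (Theorem 1). It replaces the stability estimates usually needed for a local law. Several earlier ideas enter its proof and its application. Conservation of current and hyperbolic contraction on trees appear in [12, 13]. The invariant measure on paths that we use appears in the work of Anantharaman and Sabri [14]. Using a finite density of states as an integrability condition goes back to Kotani [15]. Decoupling distant parts of a graph by resampling edges is a central device of [9, 10].

Section 2 fixes the notation, and Section 3 presents the models. Section 4 describes the test. Section 5 contains the theorems and their proofs. Sections 6 and 7 discuss their scope and conclude.

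## 2. Notation and definitions

Let $G$ be a graph on $\{1,\dots,n\}$ with adjacency matrix $A$ and eigenvalues $\lambda_i$. Put
$$N(x)=\#\{i:\lambda_i\le x\},\qquad F^G=N/n,\qquad R(z)=(A-z)^{-1}.$$
The average degree is bounded, so we do not rescale the eigenvalues. We write $P_\eta$ for the Poisson kernel, $B_r(v)$ for the ball of radius $r$ around a vertex, and $\operatorname{sd}$ for standard deviation.

A sequence $\mathcal G_n$ *converges locally in probability* to a random rooted graph $(\mathcal T,o)$ if, for each $r$, the empirical distribution of its $r$-balls converges in probability to the law of $B_r(o)$.

Limits of uniformly rooted finite graphs, with or without marks, are *unimodular* [16]. This means that they obey the mass transport principle
$$\mathbb E\sum_v\tau(o,v)=\mathbb E\sum_v\tau(v,o)$$
for every nonnegative isomorphism-invariant $\tau$. We apply it to oriented edges by attaching each edge to its initial vertex.

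The adjacency operator of a unimodular graph is almost surely essentially self-adjoint [17]. Hence local convergence implies convergence of the resolvent entries at each fixed nonreal $z$, also after deleting finitely many edges.

We need three facts about boundary values. Throughout, $I$ is a bounded interval.

**Lemma 1.** *(a) For a finite measure $\nu$, the set of $x$ such that $\sup_{\eta>0}|\int(t-x-i\eta)^{-1}\nu(dt)|>L$ has Lebesgue measure at most $C\nu(\mathbb R)/L$.*

*Suppose next that the entries of resolvents $R^n$ on the indices $a,b$ converge pointwise to those of a resolvent $R$.*

*(b) If $\varepsilon_n\to0$, then $\sup_{\eta\le\varepsilon_n}|R^n_{aa}(x+i\eta)-R_{aa}(x+i0)|\to0$ in measure on $\{x\in I:R_{aa}(x+i0)\in\mathbb R\}$.*

*(c) If $R_{ab}\not\equiv0$, then $\lim_{s\to0}\limsup_n\operatorname{Leb}\{x\in I:\inf_{\eta\le1}|R^n_{ab}(x+i\eta)|<s\}=0$.*

*Proof.* Part (a) is the classical weak-type bound for the maximal Poisson and conjugate Poisson integrals [18, Chapters I and III].

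For (b), let $\varphi_n=(R^n_{aa}-i)/(R^n_{aa}+i)$, with limit $\varphi$, and let $E=\{x\in I:|\varphi(x)|=1\}$. The boundary values of $\varphi_n$ are bounded by one and converge weakly. They therefore converge in $L^2(E)$. Now
$$|\varphi_n-\varphi|(x+i\eta)\le P_\eta*(|\varphi_n-\varphi|\mathbf 1_E)(x)+2P_\eta*\mathbf 1_{E^c}(x).$$
Apply (a) to the first term. Apply Fatou's boundary theorem to the second term and to $\varphi$.

For (c), we use the following minimum modulus theorem [18, Section VIII.3]. Given $\beta,\varepsilon\in(0,1)$, there is $s>0$ with this property. Suppose that $\varphi$ is analytic in the upper half-plane, $|\varphi|\le1$, and $|\varphi|\ge\beta$ somewhere in the top half of a square $Q$ resting on the real axis. Then the vertical projection of $Q\cap\{|\varphi|<s\}$ has measure at most $\varepsilon$ times the side of $Q$.

If $a=b$, apply this to $R^n_{aa}/(i+R^n_{aa})$. Otherwise apply it to the off-diagonal entry of $(i+\mathbf R^n)^{-1}$, where $\mathbf R^n$ is the $2\times2$ submatrix on $a,b$. In both cases the function has modulus at most $\min(1,|R^n_{ab}|)$, and its limit is not identically zero. ∎

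We also need a maximal form of the identity $\sum_b|R_{ab}|^2=\Im R_{aa}/\eta$. By Cauchy–Schwarz, $\sum_b|\partial_\eta|R_{ab}|^2|\le2\Im R_{aa}/\eta^2$. Integrating gives
$$\sum_b\sup_{\eta\ge\eta_0}|R_{ab}(x+i\eta)|^2\le\frac2{\eta_0}\sup_{\eta>0}|R_{aa}(x+i\eta)|.\tag{1}$$

Finally, some edges of our graphs are declared *long*. We use the following terms.

- A *cell* is a connected component of the graph formed by the other edges.
- If all long edges are bridges, a *core edge* is a long edge both of whose sides are infinite.
- A *junction* is a cell incident with at least three core edges.
- A junction is *simple* if it is a single vertex and, following the core from it in any direction, one reaches a first further junction that is also a single vertex.

## 3. Random graph models

Loops are discarded and multiple edges are kept.

### 3.1 Stochastic block model (SBM)

Vertices independently choose one of $M$ groups, with probabilities $\pi_k>0$. Vertices in groups $k,l$ are then joined independently with probability $c_{kl}/n$, where $c_{kl}=c_{lk}>0$. The parameter is $\theta=(\pi,c)$, and $M=1$ gives the Erdős–Rényi (ER) model. All edges are long. The local limit is a multitype Poisson branching tree [19].

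### 3.2 Watts–Strogatz model (WS)

Fix an even $K\ge4$. On a ring, vertex $v$ owns the edges $\{v,v+j\}$ for $1\le j\le K/2$. Independently, with probability $\theta=p\in(0,1)$, each edge is replaced by an edge from its owner to a uniform vertex [20]. The rewired edges are long.

In the local limit, each cell is a finite percolation cluster of the line lattice. Every vertex receives a Poisson number of long edges, and every long edge leads to a new cell. For the limiting spectral distribution of this model, see [21].

### 3.3 Preferential attachment model (PA)

Fix $m\ge1$ and let $\theta=a>0$. Vertices 1 and 2 are joined by $m$ edges. Each vertex $v\ge3$ sends $m$ successive edges to older vertices. It chooses $u$ with probability proportional to $a+d_u$, where $d_u$ counts the earlier choices of $u$. The case $a=m$ is the Barabási–Albert model. All edges are long.

Equivalently, the choices are independent instructions. Each instruction either picks a uniform older vertex or copies the target of a uniform earlier choice. The first option has a deterministic probability, which is at least $a/(a+m)$.

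The local limit is the Pólya point tree [22, 23]. The limiting spectrum for $m=1$ was studied in [24].

### 3.4 Common properties

**Proposition 1.** *In each model, and along any sequence of parameters $\theta_n\to\theta$, the following hold.*

**(P1)** *$\mathcal G_n$ converges locally in probability to $(\mathcal T,o)$, and the degree of a uniform vertex is uniformly integrable. In $\mathcal T$, cells are finite and long edges are bridges.*

**(P2)** *The long edges can be oriented so that, for each $\varepsilon>0$, some $\delta>0$ has the following property for large $n$. If $S(H,u)$ is a set of at most $\delta n$ vertices depending on a graph $H$ and a vertex $u$, then the expected number of long edges $e=(u,v)$ with $v\in S(\mathcal G_n-e,u)$ is at most $\varepsilon n$.*

**(P3)** *Either $\mathcal T$ almost surely has no absolutely continuous spectrum, or both of the following hold.*

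- *Almost surely, $\mathcal T$ is finite or has a simple junction.*
- *Let $\varrho=\mathbb P(|\mathcal T|=\infty)$. For each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, deleting any $\delta n$ edges leaves a component with at least $(\varrho-\varepsilon)n$ vertices.*

**(P4)** *$\mathcal G_n$ is a function of independent variables $Y_1,\dots,Y_n$. For each $v$, deleting certain edges of $B_2(v)$ gives a graph $\mathcal G_n^v$ that does not depend on $Y_v$. This changes $A$ by a matrix of bounded rank.*

*Moreover, take independent copies $Y^1,\dots,Y^4$ of $Y$. For each $v$, build four graphs by replacing $Y_u$ with $Y^j_u$, for $u>v$ when $j=1,3$ and for $u\ge v$ when $j=2,4$. The empirical joint distribution of the four $r$-balls around $v$ converges in probability to a deterministic limit. The balls may carry as marks the deleted edges, the groups, the owners and the kinds of instructions.*

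*Proof.* The graphs with parameters $\theta_n$ and $\theta$ can be coupled to differ in $o(n)$ edges in expectation. For PA, this uses that chains of copies have geometric tails. We may thus check (P1) and (P3) at a fixed $\theta$.

**(P1)** This is the local convergence recalled above. Uniform integrability holds because the mean degree converges to that of $\mathcal T$.

**(P2)** In WS, the target of a long edge is uniform given everything else. In SBM, each pair is present with conditional probability $O(1/n)$ given the other pairs.

In PA, the probability of a sequence of targets is proportional to $\prod_va(a+1)\cdots(a+d_v-1)$. Given all other targets, an edge of $u$ therefore points to $v$ with probability at most $(a+\deg v)/(a(u-1))$. By (P1), the edges with $u\le\gamma n$ or $\deg v>L$ form an arbitrarily small fraction when $\gamma$ is small and $L$ is large. For the others, this probability is $O(1/n)$.

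**(P3), SBM.** If the branching tree is not supercritical, it is finite. Otherwise it has a junction almost surely on survival. In a unimodular tree, every core ray leaving a junction meets another junction. If not, the vertices of the ray could send infinite mass to the junction. So all junctions are simple. The second condition is the stability of the giant component under deletion of edges [19, Theorem 3.9].

**(P3), WS and PA with $m\ge2$.** Here $\varrho=1$. In PA, the outgoing edges span an $m$-ary tree, so there are junctions. They are simple for the reason just given.

In WS, the last vertex of every cell owns at least two long edges. Hence all long edges are core edges. Follow outgoing long edges from cell to cell. With a fixed positive probability, the next two cells are single vertices, the second receives no further edge, and all its targets are single-vertex cells. The second cell is then a simple junction. Independent repetitions give one almost surely.

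For the second condition, it suffices to show that every set $U$ with $\varepsilon n\le|U|\le(1-\varepsilon)n$ has more than $\delta n$ boundary edges. We use sprinkling, as in [25]. Consider a graph with $O(n)$ edges and $o(n)$ components. A set is determined by its boundary and one bit per component. So at most $e^{h(\delta)n+o(n)}$ sets have at most $\delta n$ boundary edges, where $h(\delta)\to0$ as $\delta\to0$.

- In WS, set aside one edge of each vertex all of whose owned edges are rewired. Every vertex still owns an edge. The remaining graph has an infinite local limit, and so has $o(n)$ components. The edges set aside are linear in number, and each crosses a given $U$ independently with probability at least $\varepsilon$.
- In PA, the first $(1-\varepsilon/2)n$ vertices span a connected graph. Fix the trace of $U$ on it. Each later vertex, independently and with probability bounded below, makes two uniform choices on opposite sides of this trace.

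In both cases, Chernoff's bound and a union bound finish the proof.

**(P3), PA with $m=1$.** The limit has one end, and the numbers of leaves attached to the ancestors of the root are unbounded. We argue as in [26]. Suppose that an ancestor $h$ carries $\ell$ leaves. Then $\|R(i)\delta_h\|^2=\Im R_{hh}(i)\le1/\ell$, both before and after cutting the edge from $h$ to its parent. By the resolvent identity, this cut changes $R(i)$ by at most $2/\sqrt\ell$ in trace norm.

Cut along a subsequence of ancestors with $\sum\ell^{-1/2}<\infty$. The result is a direct sum of finite matrices. A trace class change of the resolvent preserves the absolutely continuous spectrum, by the Birman–Kuroda theorem. Hence $\mathcal T$ has none.

**(P4)** In SBM, let $Y_v$ consist of the group of $v$ and uniform variables deciding the pairs $\{u,v\}$ with $u<v$. In WS and PA, let it consist of the choices of $v$. In SBM and WS, delete all edges at $v$, which is a change of rank at most two. In PA, delete the edges sent by $v$ and all edges whose chain of copies passes through them. These edges are all incident with the targets of $v$, so the rank is at most $2m$.

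For the last assertion, encode the five copies in one marked graph $\Gamma_n$:

- in WS, take the ring and the rewired edges of all copies;
- in SBM, take the pairs whose uniform variable is at most $\max c_{kl}/n$ in some copy;
- in PA, draw each instruction as an arrow to the chosen vertex, or to the owner of the copied edge.

Record also the relative order of the labels in each ball. The random edges of $\Gamma_n$ come from independent choices. For labels above $\gamma n$, their probabilities are $(\kappa(u/n,v/n)+o(1))/n$, with $\kappa$ bounded and almost everywhere continuous. An exploration of bounded depth reaches a label below $\gamma n$ with probability tending to zero with $\gamma$. Breadth-first explorations from two uniform roots thus converge to independent branching processes. So $\Gamma_n$ converges locally in probability.

Each of the four graphs has the law of $\mathcal G_n$, so its balls have tight sizes. In PA, the instructions pointing to a vertex form a cluster in $\Gamma_n$ no larger than its degree. Hence, with probability close to one, the four $r$-balls are determined by a ball of $\Gamma_n$ of large fixed radius. ∎

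## 4. Fitting and testing a model

Let $\|f\|=\int|f(x)|w(x)\,dx$, where $w$ is positive and continuous. For SBM and WS, $w$ may have polynomial growth. In particular we may take $w\equiv1$, which gives the distance of [2]. For PA, we require $w$ to be bounded and integrable.

Let $\Theta$ be a compact set of parameters of one model. Put $F_{n,\theta}=\mathbb E_\theta F^{\mathcal G_n}$, and let $F_\theta$ be the limiting CDF. When no formula is available, the algorithm of [2] computes $F_{n,\theta}$ by simulation. We disregard the simulation error.

**Algorithm 1.** Procedure for fitting and testing a model.

*Input:* a graph $G$ on $n$ vertices and a level $\alpha$.

1. Compute $\hat\theta_n\in\operatorname{argmin}_{\theta\in\Theta}\|F^G-F_{n,\theta}\|$.
2. Put $T_n=\sqrt n\,\|F^G-F_{n,\hat\theta_n}\|$.
3. Let $T_n'$ be the result of steps 1 and 2 for a new graph drawn with parameter $\hat\theta_n$.
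4. Reject the model if $\mathbb P(T_n'\ge T_n\mid G)\le\alpha$.

*Output:* $\hat\theta_n$ and the decision.

## 5. Convergence properties

### 5.1 Uniqueness at a real energy

Let $\mathcal T$ be connected and locally finite, with finite cells and with long edges that are bridges. For an oriented long edge $e=(e^-,e^+)$, let $\bar e$ be its reverse. Let $\mathcal T_e$ be the component of $e^+$ in $\mathcal T-e$. Write $e\to f$ if $f\ne\bar e$ and $f^-$ lies in the cell of $e^+$.

A *Green field* at $x\in\mathbb R$ consists of a symmetric complex kernel $R$ with no zero entry, and numbers $g_e$ with $y_e:=\Im g_e\ge0$. With $D_e=1-g_eg_{\bar e}$, we require
$$(A-x)R=\mathrm{Id},\qquad D_eR_{e^+e^+}=g_e,\qquad R_{ae^+}=-g_eR_{ae^-}\quad(a\notin\mathcal T_e).\tag{2}$$
The second equation forces $D_e\ne0$. The guiding example is the boundary value of the resolvent, with $g_e$ the diagonal resolvent entry of $\mathcal T_e$ at $e^+$.

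Call a field *real* if all its values are real, and *conducting* if $\Im R_{vv}>0$ for all $v$.

**Theorem 1.** *Let $(\mathcal T,o)$ be a unimodular graph marked with a transcendental number $x$ and two Green fields $(R,g)$ and $(\tilde R,\tilde g)$ at $x$. Suppose that $\mathcal T$ almost surely has a simple junction, and that*
$$\mathbb E\big[\deg(o)\,(1+\Im R_{oo}+\Im\tilde R_{oo})\big]<\infty.\tag{3}$$
*Then, almost surely, each field is real or conducting, and if both are conducting they are equal.*

*Proof.* **Step 1: Green's identity.** Put $\Delta_e=g_e-\tilde g_e$. Let $\Lambda$ be a finite connected union of cells containing $a$ and $b$. Sum $\tilde R_{b\cdot}(A-x)R_{a\cdot}-R_{a\cdot}(A-x)\tilde R_{b\cdot}$ over $\Lambda$. By (2),
$$R_{ab}-\tilde R_{ab}=\sum_{f\text{ leaving }\Lambda}\Delta_f\,R_{af^-}\tilde R_{bf^-}.\tag{4}$$
This also holds when the second field is replaced by the complex conjugate of the first.

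Take for $\Lambda$ the cell of $e^+$ and $a=b=e^+$, and move the term $f=\bar e$ to the left. Writing $R_{ef}=R_{e^+f^-}$, we get
$$\frac{\Delta_e}{D_e\tilde D_e}=\sum_{f:\,e\to f}R_{ef}\tilde R_{ef}\,\Delta_f,\qquad \frac{y_e}{|D_e|^2}=\sum_{f:\,e\to f}|R_{ef}|^2\,y_f.\tag{5}$$
By induction, $\Delta_e=y_e=\tilde y_e=0$ when $\mathcal T_e$ is finite.

By (4) and (5), a field is real if $y=0$ on the core, and conducting if $y>0$ on the core. Likewise, the two fields agree if $\Delta=0$ on the core. In Steps 2 and 3, all edges are oriented core edges.

**Step 2: all or nothing.** Let $\mathcal P$ be an invariantly defined set of edges such that $e\to f$ and $f\in\mathcal P$ imply $e\in\mathcal P$. We claim that $\mathcal P$ is almost surely empty or everything.

The walk that moves from $e$ to a uniform successor is doubly stochastic, and it never enters $\mathcal P$ from outside. By mass transport and $\mathbb E\deg(o)<\infty$, it never leaves $\mathcal P$ either. Since there is a junction, the relation $\to$ and its inverse connect all oriented core edges. This proves the claim.

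By (5), the claim applies to $\{y>0\}$ and to $\{\tilde y>0\}$. This gives the first assertion. From now on, we work on the event that both fields are conducting.

**Step 3: two opposite inequalities.** Put $u_e=\sqrt{y_e\tilde y_e}$, and define
$$\omega(e)=\frac{u_{\bar e}|\Delta_e|}{|D_e\tilde D_e|},\qquad \tau(e,f)=u_{\bar e}\,|R_{ef}\tilde R_{ef}|\,|\Delta_f|\quad(e\to f).$$
The triangle inequality in the first formula of (5) gives the first inequality below. For the second, note that $e\to f$ means $\bar f\to\bar e$, and that $R_{ef}=R_{\bar f\bar e}$. Then use Cauchy–Schwarz and the second formula of (5) at $\bar f$. We obtain
$$\sum_f\tau(e,f)\ge\omega(e),\qquad\sum_e\tau(e,f)\le\omega(f).\tag{6}$$

From (2),
$$\Im R_{e^+e^+}=\frac{y_e+|g_e|^2y_{\bar e}}{|D_e|^2}.$$
Using $|\Delta_e|\le|g_e|+|\tilde g_e|$, we deduce that
$$\omega(e)\le\sqrt{\Im R_{e^+e^+}\,\Im\tilde R_{e^-e^-}}+\sqrt{\Im\tilde R_{e^+e^+}\,\Im R_{e^-e^-}}.$$
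So $\sum_{e^-=o}\omega(e)$ is integrable by (3). Mass transport now forces equality in both parts of (6), almost surely and for all edges.

By the first equality, Step 2 applies to $\{\Delta\ne0\}$. Suppose, for a contradiction, that $\Delta\ne0$ on the whole core. Equality in Cauchy–Schwarz says that the transition probabilities
$$q(e,f)=|D_eR_{ef}|^2\,y_f/y_e$$
are the same for both fields. Equality in the triangle inequality then says that $\rho_e=|\Delta_e|/u_e$ satisfies $\rho_e=\sum_fq(e,f)\rho_f$.

By (5), the weight $y_ey_{\bar e}/|D_e|^2$ is invariant for $q$. It is at most $1/4$, since $|D_e|\ge y_e/|g_e|+|g_e|y_{\bar e}$. Apply Jensen's inequality to the bounded, strictly concave function $\rho/(1+\rho)$, and use mass transport with this weight. It follows that $\rho_e=\rho_f$ whenever $e\to f$.

Now let $v$ be a junction consisting of a single vertex. Any two core edges leaving $v$ are successors of a common edge $e$, and $R_{ef}=R_{vv}$ for both. By the equalities just proved, they have the same values of $\arg\Delta_f$, of $\tilde y_f/y_f$ and of $\rho_f$. Hence there is a number $\beta_v$ such that
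$$\tilde g_f=g_f+\beta_v\,\Im g_f\quad\text{whenever }f^-=v,\qquad\beta_v\ne0,\quad\Im\beta_v>-1.\tag{7}$$

**Step 4: the equality case is impossible.** Let $w$ be a simple junction. For a single-vertex cell $v$, put $W_v=x+\sum_{h^-=v}g_h$, where the sum is over all edges leaving $v$.

Let a core edge $f$ leave $w$ toward the next junction $v$, and let $f'$ leave $v$ toward $w$. Let $Q$ be the finite component of $\mathcal T-\{v,w\}$ between them. As $x$ is transcendental, $k=(A_Q-x)^{-1}$ exists. Put $a=f^+$, $b=f'^+$, and
$$\gamma=g_f-k_{aa},\qquad\gamma'=g_{f'}-k_{bb}.$$
If $v$ and $w$ are adjacent, use $k_{aa}=k_{bb}=0$ and $k_{ab}=-1$.

Solving (2) on $Q$ gives $\gamma R_{ww}=k_{ab}R_{wv}$ and $(W_v-\gamma')R_{wv}=-k_{ab}R_{ww}$. Together with the symmetric relations, this yields
$$\gamma\,(W_v-\gamma')=(W_w-\gamma)\,\gamma'=-k_{ab}^2.\tag{8}$$
The same holds for the second field.

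Let $(U,V)$ be either $(\gamma,W_v-\gamma')$ or $(W_w-\gamma,\gamma')$. Both entries lie in the open upper half-plane. If $\arg U=\vartheta$, then $\arg V=\pi-\vartheta$ by (8). By (7) and (8),
$$(1+\beta_we^{-i\vartheta}\sin\vartheta)(1-\beta_ve^{i\vartheta}\sin\vartheta)=1,$$
that is,
$$(\beta_w-\beta_v)\cot\vartheta=i(\beta_w+\beta_v)+\beta_w\beta_v.$$
If $\beta_v=\beta_w$, this forces $\beta_w\in\{0,-2i\}$, which (7) excludes. So the equation determines $\vartheta$. Therefore $\gamma$ and $W_w-\gamma$ have the same argument, and $\gamma$ is a real multiple of $W_w$.

Sum over the core edges leaving $w$. The number $W_w-\sum\gamma$ is a real multiple of the nonreal number $W_w$. It is also real, because it equals
$$x+\sum_{\text{core }f}k_{aa}+\sum_{h^-=w,\ \mathcal T_h\text{ finite}}(A_{\mathcal T_h}-x)^{-1}_{h^+h^+}.$$
So it vanishes. But this expression is a nonzero rational function of $x$ with rational coefficients, and $x$ is transcendental. This is a contradiction. ∎

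### 5.2 The local law

Let $o_n$ be a uniform vertex of $\mathcal G_n$. Couple $(\mathcal G_n,o_n)$ with $(\mathcal T,o)$ so that balls of each fixed radius eventually agree, and identify these balls. Let $x$ be uniform on $I$ and independent of everything else.

**Theorem 2.** *Assume (P1)–(P3). If $\eta_n\to0$ and $n\eta_n\to\infty$, then, for every $r$,*
$$\max_{a,b\in B_r(o)}\big|R^{\mathcal G_n}_{ab}(x+i\eta_n)-R^{\mathcal T}_{ab}(x+i0)\big|\longrightarrow0\quad\text{in probability.}$$

*Proof.* Write $R^n$ and $R^{n,e}$ for the resolvents of $\mathcal G_n$ and $\mathcal G_n-e$, and put $g^n_e=R^{n,e}_{e^+e^+}$. Let $(R,g)$ be the corresponding boundary values on $\mathcal T$. Choose $\varepsilon_n\ge\eta_n$ tending to zero so slowly that $(R^n,g^n)(x+i\varepsilon_n)\to(R,g)$ in probability.

Let $\eta_n^*\in[\eta_n,\varepsilon_n]$ be *any* measurable function of $(\mathcal G_n,x)$. By Lemma 1(a) and polarization, the entries of $(R^n,g^n)(x+i\eta_n^*)$ near the root are tight. So is
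$$\Xi_n=\sup_{\eta>0}\frac1n\sum_v\deg(v)\,\Im R^n_{vv}(x+i\eta).$$
Pass to a subsequence along which these variables converge in law, jointly with $(x,\mathcal T,o,R,g)$. Call their limits $(\tilde R,\tilde g)$ and $\Xi$. The resulting marked graph is unimodular, because $\eta_n^*$ does not depend on the root.

**Step 1: both limits are Green fields.** It suffices to treat $(\tilde R,\tilde g)$, since $(R,g)$ is the case $\eta_n^*=\varepsilon_n$. The first equation in (2) passes to the limit. No entry vanishes, by Lemma 1(c). Indeed, $R^{\mathcal T}_{ab}\not\equiv0$ because $(A^j)_{ab}>0$ for some $j$.

We claim that $R^{n,e}_{ab}(x+i\eta_n^*)\to0$ when $a$ and $b$ lie on opposite sides of a long edge $e$ of $\mathcal T$. Fix $r,L$ and $\varepsilon$. Consider a graph $H$ and a vertex $u$ such that $|B_r(u)|\le L$ and $\sup_\eta|R^H_{aa}(x+i\eta)|\le L$ for all $a\in B_r(u)$. Let $S(H,u)$ be the set of $v$ for which there are $a\in B_r(u)$ and $b\in B_r(v)$ with
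$$|B_r(b)|\le L,\qquad\sup_{\eta\ge\eta_n}|R^H_{ab}(x+i\eta)|>\varepsilon.$$
For other pairs $(H,u)$, let $S(H,u)$ be empty. By (1),
$$|S(H,u)|\le\frac{2L^3}{\varepsilon^2\eta_n}=o(n).$$

Apply (P2) conditionally on $x$. In expectation, only $o(n)$ long edges $e=(u,v)$ have $v\in S(\mathcal G_n-e,u)$. Since balls have tight sizes, with probability tending to one no such edge lies within a fixed distance of the root. By (P1) and Lemma 1(a), the restrictions involving $L$ hold near the root with probability close to one when $L$ is large. This proves the claim.

The resolvent identity reads
$$R^n_{ae^+}=R^{n,e}_{ae^+}-R^n_{ae^+}R^{n,e}_{e^-e^+}-R^n_{ae^-}\,g^n_e.$$
For $a\notin\mathcal T_e$, its limit is the third equation in (2). For $a=e^+$, it gives $\tilde R_{e^+e^+}=\tilde g_e(1-\tilde R_{e^+e^-})$. Combined with the third equation for $\bar e$, this is the second equation.

**Step 2: a dichotomy.** By Lemma 1(b), $\tilde g_e=g_e$ almost surely whenever $g_e$ is real. Hence, by (4), $\tilde R=R$ whenever the field $(R,g)$ is real. This settles the first alternative of (P3), and also the event that $\mathcal T$ is finite.

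Under the second alternative, Fatou's lemma gives (3) on each invariant event $\{\Xi<L\}$. Theorem 1 then shows that, almost surely,
$$\tilde R=R,\qquad\text{or}\qquad R\text{ is conducting and }\tilde R\text{ is real}.\tag{9}$$
It remains to exclude the second case.

**Step 3: the two cases cannot coexist in one graph.** Fix $t>0$. Call a vertex $v$

- *live* if $\Im R^n_{vv}(x+i\eta_n^*)>t$;
- *dead* if $\Im R^n_{vv}(x+i\eta_n^*)<t/2$ and $\Im R^n_{vv}(x+i\varepsilon_n)>t$.

For $s<t/2$, let $U=\{v:\Im R^n_{vv}(x+i\eta_n^*)>s\}$. By (9), $U$ contains all live vertices and $o_{\mathbb P}(n)$ dead ones. By (9) and uniform integrability, its edge boundary satisfies
$$\limsup_n\frac{\mathbb E|\partial U|}n\le\mathbb E\big[\deg(o);\,0<\Im R_{oo}\le s\big].$$
The right side tends to zero with $s$.

Fix $\varepsilon>0$ and take $s$ small. By (P3), with probability at least $1-\varepsilon-o(1)$, a connected set of $(\varrho-\varepsilon)n$ vertices lies entirely inside or entirely outside $U$. For large fixed $L$, (P1) shows that at most $(\varrho+\varepsilon)n$ vertices lie in components of size at least $L$. All but $o_{\mathbb P}(n)$ of the live and dead vertices lie in such components, since the fields on a finite $\mathcal T$ are real. Thus one of the two classes has at most $2\varepsilon n+o_{\mathbb P}(n)$ elements. As $\varepsilon$ is arbitrary,
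$$\min(\#\text{live},\#\text{dead})=o_{\mathbb P}(n).$$

Put $h_n(\eta)=n^{-1}\sum_v\min(1,\Im R^n_{vv}(x+i\eta))$. Then $h_n(\eta_n^*)\le t+\#\text{live}/n$. By (9),
$$|h_n(\varepsilon_n)-h_n(\eta_n^*)|\le t+\#\text{dead}/n+o_{\mathbb P}(1).$$
Letting $t\to0$, we obtain
$$\min\big(h_n(\eta_n^*),\,|h_n(\varepsilon_n)-h_n(\eta_n^*)|\big)\to0\quad\text{in probability}.\tag{10}$$
Every subsequence has a further subsequence to which this argument applies. So (10) holds along the whole sequence, for every choice of $\eta_n^*$.

**Step 4: continuity in $\eta$.** Choose for $\eta_n^*$ the largest point of $[\eta_n,\varepsilon_n]$ where $h_n$ equals the average of its two endpoint values. Both terms in (10) are then at least $\frac12|h_n(\varepsilon_n)-h_n(\eta_n)|$. So this difference tends to zero in probability.

Finally take $\eta_n^*=\eta_n$. Every subsequential limit now satisfies
$$\mathbb E\min(1,\Im\tilde R_{oo})=\mathbb E\min(1,\Im R_{oo}).$$
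Hence the second case of (9) has probability zero. ∎

As a first consequence, absolutely continuous spectrum of the limit forces eigenvectors of the finite graph to have entries of the smallest possible order.

**Corollary 1.** *Assume (P1)–(P3). Let $\mu_o^{ac}$ be the absolutely continuous part of the spectral measure of $\mathcal T$ at $o$. For any real orthonormal eigenbasis $(\psi_i)$ of $\mathcal G_n$ and any $L_n\to\infty$,*
$$\liminf_n\ \mathbb E\,\frac1n\sum_{i,v}\psi_i(v)^2\,\mathbf 1\{\psi_i(v)^2\le L_n/n\}\ \ge\ \mathbb E\,\mu_o^{ac}(\mathbb R).$$

*Proof.* We may assume $L_n\le n$. Take $\eta_n=\sqrt{L_n}/n$. In the measure $\sum_i\psi_i(o_n)^2\delta_{\lambda_i}$, at most $n/L_n$ terms have weight above $L_n/n$. The intervals of radius $L_n^{1/4}\eta_n$ around their eigenvalues have total length at most $2L_n^{-1/4}$. Outside these intervals, the convolution of these terms with $P_{\eta_n}$ has integral $O(L_n^{-1/4})$. So it tends to zero in measure.

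By Theorem 2, the convolution of the remaining terms converges in measure to the density of $\mu_o^{ac}$. Fatou's lemma concludes. ∎

### 5.3 Fluctuations of the distribution function

**Theorem 3.** *In each model of Section 3, with parameters $\theta_n\to\theta$, the process*
$$Z_n=\sqrt n\,\big(F^{\mathcal G_n}-F_{n,\theta_n}\big)$$
*converges in law in $L^1(w\,dx)$ to a centered Gaussian element $Z_\theta$.*

*Proof.* Assume first that $w$ is bounded and integrable. Let $N_\eta=N*P_\eta$. Let $\delta_v(x,\eta)$ be the difference between the values of $N_\eta(x)$ for $\mathcal G_n$ and for $\mathcal G_n^v$. By interlacing and (P4), it is bounded uniformly in all its arguments, including $\eta=0$. We use the Efron–Stein inequality in the form
$$\operatorname{Var}\Phi(\mathcal G_n)\le\sum_v\mathbb E\big(\Phi(\mathcal G_n)-\Phi(\mathcal G_n^v)\big)^2.\tag{11}$$

**Step 1: removing the smoothing.** We prove that
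$$\lim_{\eta\to0}\limsup_n\frac1{\sqrt n}\int\operatorname{sd}\big(N(x)-N_\eta(x)\big)\,w(x)\,dx=0.\tag{12}$$

Take $\eta_n=n^{-2/3}$. An eigenvalue $\lambda$ contributes at most $\min(1,\eta_n/|x-\lambda|)$ to $|N(x)-N_{\eta_n}(x)|$. Therefore
$$\|N-N_{\eta_n}\|=O(n^{1/3}\log n)=o(\sqrt n).$$
By the bounded differences inequality, the centered fourth moment of $N(x)-N_{\eta_n}(x)$ is $O(n^2)$, uniformly in $x$. Interpolating between the first and fourth moments gives $\int\operatorname{sd}(N-N_{\eta_n})\,w=o(\sqrt n)$.

To compare $N_{\eta_n}$ with $N_\eta$, write the deletion in (P4) as a bounded number of updates $\pm\psi\psi^{\mathsf T}$, with $\psi$ supported in $B_2(v)$. If $R$ is the current resolvent, one update changes $N_\eta(x)$ by
$$-\pi^{-1}\arg\big(1\pm\psi^{\mathsf T}R(x+i\eta)\psi\big),$$
with the argument in $\pm[0,\pi]$. The updated resolvent is a rational function of the old one, with this same quantity as denominator.

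On $\mathcal T$, each denominator takes its values in a half-plane and is not identically zero. Its boundary value is therefore nonzero almost everywhere. So $\delta_{o_n}$ is a function of the resolvent entries in $B_2(o_n)$ that is almost surely continuous at $R^{\mathcal T}(x+i0)$. There are finitely many possible deletions in each ball. Theorem 2 and bounded convergence give
$$\lim_{\eta\to0}\limsup_n\int\mathbb E\big(\delta_{o_n}(x,\eta_n)-\delta_{o_n}(x,\eta)\big)^2w(x)\,dx=0.$$
With (11) and Cauchy–Schwarz, this proves (12).

**Step 2: fixed $\eta$.** Let $\Phi$ be a finite linear combination of values $N_\eta(x_j)$, and put $\delta_v=\Phi(\mathcal G_n)-\Phi(\mathcal G_n^v)$. As $\mathcal G_n^v$ does not depend on $Y_v$, the martingale differences of $\Phi$ are
$$\xi_v=\mathbb E[\delta_v\mid Y_1,\dots,Y_v]-\mathbb E[\delta_v\mid Y_1,\dots,Y_{v-1}].$$
They are bounded. Let $\delta_v^j$ be the value of $\delta_v$ in the $j$th graph of (P4). Then
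$$\frac1n\sum_v\xi_v^2=\mathbb E\Big[\frac1n\sum_v(\delta_v^1-\delta_v^2)(\delta_v^3-\delta_v^4)\ \Big|\ Y\Big].$$

At fixed $\eta$, resolvent convergence shows that $\delta_{o_n}$ is approximated in $L^2$ by bounded functions of finite marked balls. By (P4), the inner average converges in probability to a constant. So does its conditional expectation. The martingale central limit theorem [27] shows that $(\Phi-\mathbb E\Phi)/\sqrt n$ is asymptotically normal.

Also $|\delta_v(x,\eta)-\delta_v(x',\eta)|\le C|x-x'|/\eta$. By (11), the process $(N_\eta-\mathbb EN_\eta)/\sqrt n$ is approximated in mean norm by step functions on a finite grid, uniformly in $n$. It therefore converges in $L^1(w\,dx)$ to a Gaussian element.

By (12), the laws of these elements are Cauchy in the Prokhorov metric as $\eta\to0$, and $Z_n$ converges to their limit. A weak limit of centered Gaussian laws is centered Gaussian.

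**Step 3: larger weights for SBM and WS.** Here $\mathcal G_n^v$ is obtained by isolating $v$. This lowers the number of eigenvalues beyond $x$, in the direction away from zero, by some $\zeta_v(x)\in\{0,1\}$. For even $k$,
$$\sum_v\int k|x|^{k-1}\zeta_v(x)\,dx=\sum_v\big(\operatorname{tr}A^k-\operatorname{tr}(A^v)^k\big)\le k\operatorname{tr}A^k,$$
because a closed walk of length $k$ visits at most $k$ vertices. By (11),
$$\int|x|^{k-1}\operatorname{Var}N(x)\,dx\le\mathbb E\operatorname{tr}A^k\le C_kn.$$
By Cauchy–Schwarz, large $|x|$ contribute uniformly little to $\int\operatorname{sd}(Z_n)\,w$, for any weight of polynomial growth. ∎

### 5.4 The estimator and the test

**Theorem 4.** *In each model of Section 3, the map $\theta\mapsto F_\theta$ is continuously differentiable for the norm $\|\cdot\|$, with derivative $\dot F_\theta$. Let the true parameter $\theta^\star$ be interior to $\Theta$. Assume that $F_\theta\ne F_{\theta^\star}$ for $\theta\neq\theta^\star$ in $\Theta$, and that the components of $\dot F_{\theta^\star}$ are linearly independent. Then:*

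1. *$\sqrt n(\hat\theta_n-\theta^\star)$ is tight, and $T_n$ converges in law to*
$$T=\min_h\|Z_{\theta^\star}-h\cdot\dot F_{\theta^\star}\|.$$
*If the minimizer is almost surely unique, then $\sqrt n(\hat\theta_n-\theta^\star)$ converges in law to it.*
2. *Unless $T=0$ almost surely, the rejection probability of Algorithm 1 tends to $\alpha$.*
3. *For any graph sequence whose limiting spectral distribution is not among the $F_\theta$, $\theta\in\Theta$, the rejection probability tends to one.*

*For ER and WS, both assumptions hold at every parameter, and $T$ is not almost surely zero.*

*Proof.* **Differentiability.** Let $S_n$ be the score of the underlying random choices. Then
$$\partial_\theta F_{n,\theta}(x)=\operatorname{Cov}\big(Z_n(x),S_n/\sqrt n\big),\qquad\operatorname{Var}S_n=O(n).$$
Up to an error bounded in $L^2$, the score is a linear combination of centered counts. These count the rewired edges in WS and the uniform instructions in PA. In SBM, they count the vertices of each group and the edges between each pair of groups.

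The increments of these counts are local and have bounded moments. The quadratic variation computation in the proof of Theorem 3 thus shows that $\operatorname{Cov}(N_\eta(x),S_n)/n$ converges along every sequence $\theta_n\to\theta$, to a limit depending only on $\theta$. By (12) and the tail bound, $\partial_\theta F_{n,\theta_n}$ converges in norm. The convergence is therefore locally uniform in $\theta$. Its limit is continuous and is the derivative of $F_\theta$.

Similarly, (P1) gives $F_{n,\theta}\to F_\theta$ uniformly on $\Theta$. For larger weights, this also uses the moment bounds.

**Assertions 1–3.** Let the data have parameter $\theta_n\to\theta^\star$. By definition,
$$\|F_{n,\hat\theta_n}-F_{n,\theta_n}\|\le2\|Z_n\|/\sqrt n.$$
Compactness and identifiability give $\hat\theta_n\to\theta^\star$ in probability, as in [2]. As $n\to\infty$ and $\theta\to\theta^\star$, we have
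$$\|F_{n,\theta}-F_{n,\theta_n}-(\theta-\theta_n)\cdot\dot F_{\theta^\star}\|=o(|\theta-\theta_n|).$$
Linear independence then shows that $\sqrt n(\hat\theta_n-\theta_n)$ is tight. Moreover, uniformly for bounded $h$,
$$\sqrt n\,\|F^{\mathcal G_n}-F_{n,\theta_n+h/\sqrt n}\|=\|Z_n-h\cdot\dot F_{\theta^\star}\|+o(1).$$
Theorem 3 and the continuous mapping theorem give assertion 1. This is the usual argument for minimum distance tests [28].

The variable $T$ is a continuous seminorm of a centered Gaussian element of a separable Banach space. It is therefore either almost surely zero or has a continuous law [29]. We have shown that $T_n\Rightarrow T$ along every sequence $\theta_n\to\theta^\star$. So the conditional CDF of $T_n'$ converges uniformly, in probability, to that of $T$. This gives assertion 2.

Under the alternative of assertion 3, $T_n\to\infty$. The statistic $T_n'$ stays tight, since $\mathbb E_\theta\|Z_n\|$ is bounded on $\Theta$.

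**ER and WS.** Use the weight $1+|x|^3$, so that moments up to order four are continuous linear functionals. The second moment of the limiting ER law is $c$. The third moment of the limiting WS law is $\frac34K(K-2)(1-p)^3$. Each is injective in the parameter and has a nonzero derivative. This proves both assumptions.

If $T=0$ almost surely, then $Z_{\theta^\star}$ is a random multiple of $\dot F_{\theta^\star}$. Some combination $\operatorname{tr}A^4-\kappa\operatorname{tr}A^j$ would then have variance $o(n)$, where $j=2$ for ER and $j=3$ for WS.

Up to an error bounded in $L^2$, this combination equals $2\sum_v\deg(v)^2$ plus a second term. In ER, that term is linear in the number of edges. In WS, it depends only on which edges are rewired. Now take the Hoeffding decomposition in the edge indicators for ER, and in the targets of the rewired edges for WS. The second-order component of $\sum_v\deg(v)^2$ has variance of order $n^3\cdot n^{-2}$ for ER and $n^2\cdot n^{-1}$ for WS. The second term has no such component, so the variance is at least of order $n$. This is a contradiction. ∎

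## 6. Discussion

Table 1 summarizes the results.

**Table 1.** Scope of the theorems.

| Model | Local law | Gaussian limit of the CDF | Assumptions of Theorem 4 |
|---|---|---|---|
| ER, $c>0$ | $\eta\gg1/n$ | in $L^1(\mathbb R)$ | verified |
| WS, $K\ge4$, $0<p<1$ | $\eta\gg1/n$ | in $L^1(\mathbb R)$ | verified |
| SBM, $c_{kl}>0$ | $\eta\gg1/n$ | in $L^1(\mathbb R)$ | assumed |
| PA, $m\ge1$, $a>0$ | $\eta\gg1/n$ | with an integrable weight | assumed |

The proof of Theorem 2 never determines where the limiting spectrum is absolutely continuous. Where the limiting field is real, Lemma 1(b) holds it in place. Where it is conducting, Theorem 1 does. This is why no condition on the size of the degree is needed.

This generality has a cost. The local law holds in measure in the energy and has no rate, so it says nothing about a prescribed energy such as zero. Theorem 3 is centered at the finite-size mean, which is the quantity simulated in practice. We have not shown that this mean may be replaced by the limit $F_\theta$.

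Two models considered in [2] are not covered. Geometric graphs do not have the tree structure of (P1). Preferential attachment with a nonlinear rule does not have the copying representation used for (P4).

## 7. Conclusions

For sparse block models, Watts–Strogatz graphs and affine preferential attachment graphs, the eigenvalue distribution function satisfies a functional central limit theorem without smoothing. The proof rests on a local law valid on all scales $\eta\gg1/n$, which follows from uniqueness of the conducting solution of the limiting resolvent equations. Under the assumptions of Theorem 4, the $\ell_1$ fitting procedure of [2] therefore has a parametric rate, and its residual distance gives the goodness-of-fit test asked for there.
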